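# Dominated Strategies and Observed Play – An Impossibility Theorem for Rules with Minimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individuals repeatedly play an extensive-form game. They remember only their strategy and revise it from their own last experience and a finite sample of the plays and payoffs of others. We exhibit a tree with four binary decisions in which no behavioral rule, whatever its sample size, eliminates strictly dominated strategies from every interior state uniformly in the opponent's behavior. The only restriction on the rule is that someone who neither makes nor sees a decision keeps his strategy. Domination is by a pure strategy, and time may be discrete or continuous. One observed *strategy* per round would suffice for elimination. Under a play-wise imitating rule, a dominated strategy survives along a single trajectory. If such a rule learns in Parallel Bandits, then even with any finite memory, nearly everyone can be made to hold a dominated strategy in nearly all rounds. The margin of domination depends on the rule.

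*Keywords:* strictly dominated strategy, observed play, play-wise imitating, memory, sample size, replicator dynamic.

*JEL classification:* C72, C73, D83.

## 1 Introduction

Even very unsophisticated people can be expected to abandon a course of action that does worse than another one in all circumstances. Evolutionary Game Theory supports this expectation. Under the replicator dynamic, and under every regular monotone dynamic, a pure strategy that is strictly dominated by another one dies out (Akin, 1980; Nachbar, 1990; Samuelson and Zhang, 1992). This holds however the opponent behaves (see Viossat, 2011). Schlag (1998) supplies the individual foundation: the replicator dynamic results when each person observes one other person and imitates proportionally.

That foundation requires strategies to be visible. In an extensive form one sees only the actions that were actually taken. Cressman and Schlag (1998) ask whether this must change the predictions of the theory, or whether a well chosen rule can make up for it. They study one-person tasks with one observation per round. In *Parallel Bandits*, where nature selects one of several unrelated decisions, their rules find the best strategy, although no rule makes its frequency always increase. With decisions in sequence, their preferred rule can settle on an inefficient outcome. They leave games for later work.

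We answer their question for games. Elimination of strictly dominated strategies cannot be restored by a better rule or a larger sample.

The main result (Theorem 1, Section 2) concerns a fixed tree with four binary decisions. An individual remembers only his strategy and samples any fixed finite number of plays. He keeps his strategy if he neither makes nor sees a decision. Otherwise his rule is arbitrary: it need not imitate, improve payoffs or treat actions symmetrically. For every such rule there are a game on this tree and an interior initial state from which the opponent can bring a strictly dominated strategy above a fixed positive frequency at arbitrarily late dates.

Section 3 isolates the mechanism. It deals with rules that are *play-wise imitating*, which means that an action is adopted only when it is observed, and that learn the best actions in Parallel Bandits. Any finite memory is allowed. In one explicit family of games, if the margin of domination is small enough, the opponent can make nearly everyone hold a dominated strategy in nearly all rounds (Theorem 2). He uses the population's own earlier choice to hide the decision at which that strategy does badly.

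Section 4 returns to minimal memory and removes both behavioral assumptions. A rule that eliminates dominated strategies needs at least as many memory states as there are strategies, counting plans at unreachable decisions. With exactly this many it must be play-wise imitating, up to a renaming of those plans (Theorem 3). Under every play-wise imitating rule with minimal memory, a dominated strategy survives along some interior trajectory of some game (Theorem 4). In discrete time the opponent can be replaced by a population that uses proportional imitation (Theorem 5).

Section 5 discusses limitations and related literature. The longer proofs are in the Appendix.

## 2 Games with Observed Play

### 2.1 The Task and its Environments

Each individual in an infinite population faces the task of Figure 1.

```
nature ─┬─ stop
        ├─ decision 1: H or L
        └─ decision 2 ─┬─ A ─ nature ─┬─ stop
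                       │              └─ decision 3: a or d
                       └─ B ─ nature ─┬─ stop
                                      └─ decision 4: a′ or d′
```

*Figure 1: The task.*

A *strategy* specifies an action at each of the four decisions. The set $S$ of strategies has 16 elements. A strategy *plans* all four of its actions, and it *uses* those whose decision it does not itself preclude. A *play* lists the actions taken, so the plays are
$$\emptyset,\ H,\ L,\ A,\ Aa,\ Ad,\ B,\ Ba',\ Bd'.$$
Realized payoffs are 0 or 1. A rule designed for a larger payoff range must in particular handle this case.

An *environment* $e$ specifies nature's moves and the payoff lotteries. We describe it by the probabilities $e(z,y)$ that someone who plans all actions of the play $z$ ends at $z$ with payoff $y$. The environments form a polytope, in which convex combinations represent unobserved randomization.

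Let $r_i$ be the probability that decision $i$ is presented to someone who does not preclude it. Decision $i$ is *closed* if $r_i=0$. The expected payoff $\pi(s,e)$ of strategy $s$ is the sum of $e(z,1)$ over the plays all of whose actions $s$ plans.

A *game* is a finite set $G$ of environments. These are the pure strategies of an opponent who moves first and is not observed. Individuals are matched independently with opponents, whose aggregate behavior in round $t$ is some $e_t\in\operatorname{conv}G$. Strategy $s$ is *strictly dominated* if some $s'\in S$ satisfies $\pi(s',e)>\pi(s,e)$ for all $e\in G$.

### 2.2 Behavioral Rules

A *behavioral rule* has a sample size $k\ge1$ and a finite set $M$ of memory states, each of which prescribes a strategy. A revising individual knows his memory state, his own play and payoff, and the plays and payoffs of $k$ independently sampled individuals. The rule maps these data to a lottery over $M$. If all $k+1$ plays are empty, his memory state stays the same. The rule has *minimal memory* if $M=S$. Cressman and Schlag consider minimal memory and $k=1$; larger samples in a single decision are studied by Schlag (1999).

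A *state* is a distribution $p$ on $M$. It is *interior* if it has full support. We write $p(s)$ for the frequency of strategy $s$. The *frequency of an action* is the fraction of individuals who plan it. A decision is *contested* if both of its actions have positive frequency.

Let $\Psi(p,e)$ be the state that results when everybody revises once. It is a polynomial in $(p,e)$. The population dynamic is
$$p^{t+1}=\Phi(p^t,e_t).\tag{1}$$
In *discrete time*, $\Phi=\Psi$. In *continuous time*, individuals revise at rate one, and $\Phi(\cdot,e)$ is the time-one map of $\dot p=\Psi(p,e)-p$. All statements cover both cases unless one is specified.

The map $\Phi$ is continuous. It also has the following property.

**(F1)** If $r_1+r_2<1$, the support of $\Phi(p,e)$ contains the support of $p$ and every memory state to which somebody moves with positive probability at $(p,e)$.

**Definition 1** (Cressman and Schlag, 1998) A rule is *play-wise imitating* if an individual changes his plan at a decision only to an action that occurs in one of the plays he has just sampled.

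Such rules have two further properties.

**(F2)** An action of frequency zero keeps frequency zero. Plans at a decision that nobody reaches do not change. No action's frequency changes by more than $k(r_1+r_2)$ in a round.

**(F3)** An action of frequency $x$ has frequency at least $x^{k+1}/3$ one round later.

In discrete time, (F3) holds because an individual keeps his action when all those he samples plan it too. In continuous time, more than a third of those who plan it do not revise during the round.

### 2.3 Elimination

**Definition 2** A rule *eliminates dominated strategies* if, for every game $G$, every strictly dominated $s$ and every interior $p^0$,
$$\lim_{t\to\infty}\ \sup_{e_0,\dots,e_{t-1}\in\operatorname{conv}G}\ p^t(s)=0 .$$

**Remark 1** Two neighboring models meet this requirement with $k=1$. Let $s'$ beat $s$ by at least $\delta>0$ throughout $G$.

(i) If strategies are observed, the Proportional Imitation Rule (Schlag, 1998) gives
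$$p^{t+1}(s)=p^t(s)\,[1+\pi(s,e_t)-\bar\pi^t],$$
where $\bar\pi^t$ is the average payoff. The ratio $p^t(s)/p^t(s')$ is then multiplied by at most $1-\delta/2$ in every round. In continuous time the factor is at most $\exp(-\delta)$.

(ii) Suppose that only play is observed but decisions 3 and 4 are deleted, so that the task is a Parallel Bandit. Let individuals copy the sampled action when it paid 1. In continuous time, the log odds of an action $c$ against its alternative $\bar c$ grow at rate $e(c,1)-e(\bar c,1)$. Summed over the decisions at which $s'$ and $s$ differ, the log odds in favor of $s'$ grow at rate at least $\delta$. So $s$ dies out exponentially.

**Theorem 1** *In the task of Figure 1, no behavioral rule with at most 16 memory states eliminates dominated strategies, whatever its sample size. In particular, no rule with minimal memory does.*

The proof is given in Section 4.

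## 3 Rules that Learn in Parallel Bandits

If decisions 3 and 4 are closed, or if decision 2 is not contested, then no play passes through two contested decisions. In effect the population faces a Parallel Bandit.

**Definition 3** A play-wise imitating rule *learns in Parallel Bandits* if the following holds for every constant environment and initial state of the kind just described. At each contested decision that is reached with positive probability and has a unique best action, the frequency of that action tends to one.

The rule that Cressman and Schlag propose for general tasks is an example. In these situations it induces the replicator dynamic at each decision (their Corollary 2).

Consider the following environments. Decision 4 is closed in all of them, and unlisted plays pay 0.

| Environment | Decisions presented | Plays that pay 1 |
|---|---|---|
| $e_\emptyset$ | none | none |
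| $e_A$ | 2 only, with probability one | $A$ |
| $e_B$ | 2 only, with probability one | $B$ |
| $e_{Ha}$ | 1 or 2, equally likely; 3 always follows $A$ | $H$, $Aa$ |
| $e_{Ld}$ | as in $e_{Ha}$ | $L$, $Ad$ |
| $e^+$ | 1 only, with probability one | $H$ |

Planning $(H,A,d)$ earns the same as planning $(L,A,a)$ in each of the first five. Let $G_\delta$ consist of the five environments $(1-\delta)e+\delta e^+$ obtained from them. In $G_\delta$, both strategies that plan $(L,A,a)$ are strictly dominated with margin $\delta$. Breaking a tie by a small perturbation is the "feeble twin" device of Berger and Hofbauer (2006) and Hofbauer and Sandholm (2011).

**Theorem 2** *Take a play-wise imitating rule that learns in Parallel Bandits, with any finite memory and sample size. Let $0<\varepsilon<1$, and let decisions 1, 2 and 3 be contested in $p^0$. For every sufficiently small $\delta>0$ there is a sequence of environments in $G_\delta$ under which at least $1-\varepsilon$ of the population plans $(L,A,a)$, in all rounds outside a set of upper density at most $\varepsilon$.*

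The opponent rewards $a$ while almost everybody chooses $A$, and offsets this by rewarding $H$. He then moves the population to $B$ and rewards $L$, offsetting this by rewarding $d$. The second offset goes almost unnoticed, because hardly anyone reaches decision 3. When he moves the population back to $A$, it holds both $L$ and $a$. This last step would fail if strategies were observed, since the few remaining $A$-players would spread their other plans along with $A$.

A *word* is a nonempty finite sequence of environments. A sequence of states *follows a word up to $\tau$* if (1) holds with an error of at most $\tau$ in each round. Distances are in the $\ell^1$ norm, and open sets of states are open relative to the state space.

**Lemma 1** *Let $K$ be a compact set of states, $U$ an open set of states and $\mathcal A$ a set of environments. Suppose that from each $p\in K$ some word in $\mathcal A$ leads into $U$. Then there are $\tau>0$ and finitely many words in $\mathcal A$ with the following property. For each $p\in K$, one of these words is such that every sequence starting at $p$ and following it up to $\tau$ ends in $U$.*

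**Proof.** By continuity, the word for $p$ works on a neighborhood of $p$ and with some positive tolerance. Finitely many of these neighborhoods cover $K$. ∎

**Proof of Theorem 2.** Put $\eta=\varepsilon/4$ and $b=\eta^{k+1}/3$. By (F3), a frequency that falls below $\eta$ from a value of at least $\eta$ lands in $[b,\eta)$. Let $U$ be the open set on which the frequencies of $H$, $B$ and $d$ all lie in $(b/2,\eta)$.

We first show that, with $\delta=0$, the set $U$ can be reached from every state in which decisions 1, 2 and 3 are contested. By (F3) they remain contested throughout.

(i) Apply $e_A$. The frequency of $A$ tends to one, while the frequencies at decisions 1 and 3 stay fixed. Let $\bar p$ be a limit point. Everybody plans $A$ in $\bar p$, so Definition 3 applies there. From $\bar p$, apply $e_{Ld}$ until the frequency of $d$ exceeds $\eta$, and then $e_{Ha}$ until it first falls below $\eta$. By continuity, the same word puts this frequency in $(b/2,\eta)$ when applied at an actual state close enough to $\bar p$. Do so.

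(ii) Apply $e_B$, and let $\bar q$ be a limit point. From $\bar q$, apply $e_{Ha}$ until the frequency of $H$ exceeds $\eta$, and then $e_{Ld}$ until it first falls below $\eta$. Everybody plans $B$ along this trajectory, so by (F2) the frequency of $d$ does not move. Apply the same word at an actual state close enough to $\bar q$. The frequencies of $H$ and $d$ are then both in $(b/2,\eta)$.

(iii) Apply $e_B$ until the frequency of $B$ exceeds $\eta$, and then $e_A$ until it first falls below $\eta$. Decisions 1 and 3 are closed, so the state is now in $U$.

Let $K_0$ be the set on which the three frequencies lie in $[b/4,4\eta/3]$. On $K_0$, at least $1-\varepsilon$ of the population plans $(L,A,a)$. Apply Lemma 1 to $K=K_0\cup\{p^0\}$. Since $\Phi$ is uniformly continuous, there is an $N$ such that, for all small $\delta$, the opponent in $G_\delta$ can move any state of $K$ into $U$ within $N$ rounds.

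Fix an integer $N'\ge N/\varepsilon$. By (F2), $N'$ rounds of the perturbed $e_\emptyset$ change each frequency by at most $N'k\delta$. For small $\delta$, a state in $U$ therefore stays in $K_0$ during these rounds. Alternate the two phases. ∎

The environment $e_\emptyset$ serves only to obtain the statement about density. Without it, the dominated plan still returns above $1-\varepsilon$ at bounded intervals.

## 4 Rules with Minimal Memory

Theorem 2 leaves two ways out. A rule might not imitate play-wise, for instance because it stores information in plans at precluded decisions. Or it might stop learning at one decision when another becomes unanimous. We show that neither helps when memory is minimal.

### 4.1 Memory and Play-Wise Imitation

**Theorem 3** *A rule that eliminates dominated strategies in the task of Figure 1 has at least 16 memory states. If it has exactly 16, they can be identified with the 16 strategies, without changing the actions that any memory state uses, in such a way that the rule is play-wise imitating.*

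There are eight ways to rank the actions at decisions 1, 3 and 4. Whichever ranking is correct, an individual must be able to move between $A$ and $B$ without forgetting it. This takes two memory states per ranking, and so exhausts all 16. The proof is in the Appendix.

### 4.2 Traps

For the rest of this section the rule is play-wise imitating and has minimal memory. Consider the condition

**(L)** In every constant environment and from every interior state, the frequency of each strategy that is not best tends to zero.

If (L) fails, a dominated strategy survives in a game with a single environment. The following example shows that larger samples can prevent this, so that Theorem 1 does not reduce to lock-in in a one-person task.

**Example 1** Let time be continuous and $k=3$. A revising individual picks one of the four decisions at random. At decision 1, 3 or 4, he copies the action taken there in the first sampled play, if there is one and the play paid 1. At decision 2, he switches if the first sampled play contains his own action, the other two contain the alternative, and the third paid 1.

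The frequency $x$ of $A$ then satisfies
$$\dot x=\tfrac14r_2^2\,x^2(1-x)^2(Q_A-Q_B),$$
where $Q_c$ is the probability that someone who plans $c$ plays it and is paid 1. The derivatives of $1/x$ and $1/(1-x)$ are bounded, so $\int x\,dt=\int(1-x)\,dt=\infty$.

Suppose that $\gamma=|e(Aa,1)-e(Ad,1)|>0$. Let $m$ be the smaller of the frequencies of the better action at decision 3 among those who plan $A$ and among those who plan $B$. Switching at decision 2 only moves these two frequencies towards each other. Copying therefore gives $\dot m\ge\frac14\gamma\,x\,m(1-m)$ almost everywhere, and $m\to1$.

Decision 4 is symmetric, and decision 1 follows the replicator dynamic. Thus $Q_A$ and $Q_B$ tend to their best values. If these differ, $x$ tends to the correct endpoint. So (L) holds.

**Definition 4** Let $s$ and $s'$ differ at decision 1, and call an environment *admissible* if $\pi(s',e)\ge\pi(s,e)$. A nonempty compact set $K$ of states is a *trap* for $(s,s')$ if $p(s)>0$ on $K$ and, from every state in $K$, some admissible word leads into an open set $U\subset K$.

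Given a trap, apply Lemma 1. Mix each of the finitely many environments in the resulting words with a small weight of an environment in which $s'$ is strictly better than $s$. This gives a game in which $s$ is strictly dominated. If the weight is small enough, the perturbed words still lead from $K$ into $U$, with tolerance $\tau/2$. The open set $U$ contains an interior state. From there, the opponent can bring $s$ back to a fixed positive frequency at bounded intervals.

**Theorem 4** *Every play-wise imitating rule with minimal memory that satisfies (L) has a trap. Hence, for every play-wise imitating rule with minimal memory, there are a game, an interior initial state and a sequence of moves of the opponent along which a strictly dominated strategy does not die out.*

The proof, in the Appendix, is where decision 4 is needed. Some individuals must respond to payoffs at decision 1, and they plan either $A$ or $B$. The opponent hides the decision behind the other action. Since the sample is finite, their response is a polynomial in the environment. It therefore cannot vanish on the open set of environments that the opponent would like to use.

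**Proof of Theorem 1.** Suppose that a rule with at most 16 memory states eliminates dominated strategies. By Theorem 3 we may regard it as a play-wise imitating rule with minimal memory. The identification affects neither plays nor payoffs. This contradicts Theorem 4. ∎

### 4.3 Opponents who Imitate

The opponent need not act deliberately. Suppose that each individual is matched with $n$ random members of a second population, each of whom chooses 0 or 1. Their choices determine his environment and their own payoff lotteries. They use the Proportional Imitation Rule. In discrete time the frequency $u$ of action 1 then follows
$$u^{t+1}=u^t+u^t(1-u^t)\,g_n(u^t),\tag{2}$$
where $g_n$ is the expected payoff advantage of action 1.

**Theorem 5** *Let time be discrete. For every play-wise imitating rule with minimal memory there are a game of this form and interior initial states of both populations such that a strictly dominated strategy of the first population does not die out.*

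## 5 Conclusion

When strategies are observed, one observation per round justifies the elimination of strictly dominated strategies. When only play is observed and memory is minimal, no finite number of observations does so in the sense of Definition 2. The opponent can influence which decisions the population reaches, and thereby which evidence it sees.

The results have three limitations. The margin of domination depends on the rule, and we give no lower bound for it. Rules with more than 16 memory states are covered only under the hypotheses of Theorem 2; whether any rule with finite memory eliminates dominated strategies remains open. Finally, Theorem 5 provides particular initial states of the second population, and we do not claim that they form an open set.

The closest earlier work shows survival under particular classes of dynamics. Dekel and Scotchmer (1992) and Hofbauer and Weibull (1996) treat domination by mixed strategies. For domination by pure strategies, Hofbauer and Sandholm (2011) cover a large class of dynamics that introduce unused strategies, and Mertikopoulos and Viossat (2022) cover imitation that favors rare or frequent strategies. Both obtain survival in a single population playing against itself, which we do not. In their settings, however, replacing the rule by proportional imitation restores elimination. Theorem 1 concerns an information structure in which no replacement with the same memory works. Clark, Fudenberg and He (2022) also relate dominance to what is observed, for Bayesian learners who experiment deliberately.

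## A Proofs

### Proof of Theorem 3

We use the Poincaré-Miranda theorem (Miranda, 1940): a continuous map $g:[-1,1]^n\to\mathbb R^n$ has a zero if, for every $j$, $g_j\le0$ where $\theta_j=-1$ and $g_j\ge0$ where $\theta_j=1$.

*Step 1: Test environments.* Give the sign $+1$ to $H,A,a,a'$ and the sign $-1$ to the other actions. For $\theta\in[-1,1]^4$, let $e(\theta)$ have $r_1=r_2=1/4$ and $r_3=r_4=1/8$. Let the mean payoff of a play be $1/2$ plus one term for each of its actions. For an action $c$ at decision $i$, this term is $\operatorname{sign}(c)\,\theta_i/4$ if $i\le2$ and $\operatorname{sign}(c)\,\theta_i/8$ if $i\ge3$. Then $e(\theta)$ is affine in $\theta$, and all its entries are positive.

Say that $\theta$ *penalizes* an action $c$ at decision $i$ if $\theta_i=-\operatorname{sign}(c)$. Let $\Theta$ be a face of the cube on which $c$ is penalized. Its vertices form a game in which every strategy that uses $c$ is strictly dominated, by replacing $c$ with its alternative. For $i=2$ the gain is at least $r_2(1/2-1/8)$.

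Fix an interior initial state, and let $p^T(\theta)$ be the state after $T$ rounds of $e(\theta)$. Definition 2 and continuity imply:

**(∗)** Let $p^*$ be a limit point of $p^T(\theta^T)$ as $T\to\infty$, where $\theta^T\in\Theta$. Then nobody uses $c$ in $p^*$, or in any state reached from $p^*$ with parameters in $\Theta$.

*Step 2: Counting memory states.* A *root transition* is a move between memory states that has positive probability for some observation in which own play and all sampled plays lie in $\{\emptyset,A,B\}$. Own play must agree with own strategy. Call a subset of $M$ *invariant* if no root transition leaves it.

Every nonempty invariant set contains a memory state that plans $A$ and one that plans $B$. Otherwise, close decisions 1, 3 and 4 and make the missing action strictly better. The set would then consist of memory states with dominated strategies, and its mass would never decrease.

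Fix a triple $\sigma$ of actions at decisions 1, 3 and 4. Penalize their three alternatives and leave $\theta_2$ free. For large $T$, the frequency of $A$ in $p^T(\theta)$ is above $1/2$ at $\theta_2=1$ and below $1/2$ at $\theta_2=-1$. It therefore equals $1/2$ for some $\theta^T$. Take a limit point $p^*$ and continue from it with $\theta_2=0$.

By (F1), the supports increase to some set $N_\sigma$. Both $A$ and $B$ remain present, so $N_\sigma$ is invariant. By (∗), its members use only actions of $\sigma$ at decisions 1, 3 and 4.

If $N_\sigma\cap N_{\sigma'}$ is nonempty, it is invariant. A member that plans $A$ shows that $\sigma$ and $\sigma'$ agree at decisions 1 and 3. A member that plans $B$ shows that they agree at decision 4. The eight sets $N_\sigma$ are thus disjoint, and each has at least two members. Hence $|M|\ge16$.

Now let $|M|=16$. The sets $N_\sigma$ partition $M$ into pairs. Identify the two members of $N_\sigma$ with the two strategies that plan $\sigma$, according to their action at decision 2. This changes no action that is used. Since no singleton is invariant, we obtain:

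**(∗∗)** Every strategy has a root transition that changes its action at decision 2 and nothing else.

By (F1) and (∗∗), if decision 2 is contested in the state $p^*$ of (∗), then "uses" can be replaced by "plans" in (∗). Indeed, if somebody planned $c$ without using it, somebody would use it one round later.

*Step 3: Imitation at decisions 1, 3 and 4.* Fix a strategy $s$ and an action $c$ at a decision $i\ne2$ that $s$ does not plan. We show that $s$ cannot adopt $c$ without observing it.

Let $x_j$ be the frequency of the action $s_j$ that $s$ plans at decision $j$. Fix $\theta_i$ so as to penalize $c$. Orient the other coordinates so that $\theta_j=-1$ penalizes $s_j$. For $j\ne i$ define, at the state $p^T(\theta)$,
$$g_j=\begin{cases}x_j-0.9 & \text{if } j\in\{1,2\},\\ x_2(1-x_2)(x_j-0.9)& \text{if } j\in\{3,4\}.\end{cases}$$

There are nonnegative numbers $\varepsilon_T\to0$ such that $g_j\le\varepsilon_T$ where $\theta_j=-1$ and $g_j\ge-\varepsilon_T$ where $\theta_j=1$. For $j\le2$ this follows from Definition 2. For $j\ge3$, a failure would give a limit point in which decision 2 is contested and somebody plans the penalized action at $j$. Step 2 excludes this.

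Apply the Poincaré-Miranda theorem to the functions $g_j+\varepsilon_T\theta_j$. It gives $\theta^T$ with $|g_j|\le\varepsilon_T$ for all $j\ne i$. At a limit point $p^*$ of $p^T(\theta^T)$ we have $x_2=0.9$, and hence $x_j=0.9$ for all $j\ne i$. Nobody plans $c$ in $p^*$, or later while $c$ stays penalized. In particular $p^*(s)\ge0.7$.

One round after $p^*$, the strategy $s$ is still present. By (∗∗), every play that does not contain $c$ now occurs, with either payoff. So every observation that $s$ can make without seeing $c$ has positive probability. Since nobody plans $c$ in the following round, none of these observations leads $s$ to adopt $c$.

*Step 4: Imitation at decision 2.* Let $s$ plan $B$ and let $c=A$; the other case is symmetric. Modify the test environments by closing decision 3, so that nature always stops after $A$. Penalize $A$ and start from an interior state with $x_3=0.9$. By Step 3, $x_3$ stays constant.

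For $j\in\{1,4\}$ put $g_j=x_j-0.9$. Where $\theta_j=\pm1$, a strategy that plans the penalized action at $j$ uses either that action or $A$, so it is dominated. The boundary conditions therefore hold for large $T$.

As before, we obtain a limit point $p^*$ with $x_1=x_3=x_4=0.9$, in which and after which nobody plans $A$. There $p^*(s)\ge0.7$, and all plays without $A$ occur with either payoff. Hence $s$ does not adopt $A$ without observing it. ∎

### Proof of Theorem 4

It suffices to find a trap under (L). Write $h$ for the frequency of $H$. Every environment applied below has $r_1+r_2<1$, so interior states remain interior by (F1).

*Step 1: Setting a frequency.* For an action $c$ at decision $i$ and a small $r>0$, define the *elementary environment* $E_c$ as follows.

- If $i\le2$, decision $i$ is presented with probability $r$, and all others are closed.
- If $i\ge3$, decision 2 is presented with probability $r$, decision $i$ always follows the action that leads to it, and the remaining two decisions are closed.

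The play that ends in $c$ has mean payoff $2/3$, the other nonempty plays have mean $1/3$, and $\emptyset$ pays 0. The best strategies are exactly those that use $c$.

By (L) and (F2), from an interior state the frequency of $c$ tends to one in steps of at most $kr$. By choosing $c$ and $r$ and stopping in time, we can *set* the frequency at decision $i$ as close as we like to any target. The only other plans that can change are those at decision 2, and only if $i\ge3$. So decisions 3, 4 and 2 can be set in this order without disturbing earlier settings or $h$.

*Step 2: Reaching an interior state.* Consider the transitions that have positive probability in $E_c$ at an interior state. They do not depend on $r$, or on which action at decision $i$ is favored. From every strategy, a chain of such transitions leads to one that uses $c$. Otherwise the set of strategies reachable from it would never lose mass, contrary to (L).

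For $i\le2$, it follows that every strategy can change its action at $i$ in one transition. For $i\ge3$, every strategy can change its plan at $i$ in at most 16 transitions, altering at most its plan at decision 2 besides. These transitions are available as soon as all plays of the environment occur.

Now let all four decisions be contested. One round of an elementary environment for decision 2 ensures that each play of the task agrees with some strategy in the population. Follow it with 16 rounds for decision 3, 16 rounds for decision 4, one round for decision 2 and one round for decision 1. By (F1), the resulting state is interior. Either action may be favored at each decision, and for small $r$ the frequencies change arbitrarily little.

*Step 3: Notation.* A *type* $j$ is a triple of plans at decisions 2, 3 and 4. The states supported on $\{(H,j),(L,j)\}$ form an edge, which the dynamic does not leave by (F2). On this edge, let $\alpha_j(h,e)$ and $\beta_j(h,e)$ be the probabilities that a revising individual switches from $L$ to $H$ and from $H$ to $L$. The increment of $h$, or its derivative in continuous time, is the polynomial
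$$f_j(h,e)=(1-h)\,\alpha_j(h,e)-h\,\beta_j(h,e).$$
It vanishes at $h=0$ and $h=1$.

For $0<10\eta<\min\{h^*,1-h^*\}$, let $K(h^*,\eta)$ be the set of states in which $|h-h^*|\le\eta$ and the frequencies of $B$, $d$ and $d'$ lie in $[\eta,3\eta]$. Let $U$ be its open subset defined by strict inequalities. On $K(h^*,\eta)$ all decisions are contested, and both $(H,A,a,a')$ and $(L,A,a,a')$ have positive frequency.

*Step 4: Rules that can move the wrong way.* Suppose that $f_j(h^*,e)>0$ for some $j$, $h^*$ and $e$ with $e(L,1)\ge e(H,1)$. After mixing $e$ with a little of $e_\emptyset$, we may assume $r_1+r_2<1$. For small $\eta$, one round of $e$ gives $h>h^*$ from every state of the edge with $|h-h^*|\le2\eta$. The same then holds from all sufficiently nearby states.

Let $s=(H,A,a,a')$ and $s'=(L,A,a,a')$. Then $e$ is admissible, and so is every elementary environment except $E_H$. From a state in $K(h^*,\eta)$, proceed as follows.

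1. Reach an interior state with $|h-h^*|\le2\eta$.
2. Set decisions 3, 4 and 2 very close to $j$.
3. Apply $e$ once, so that $h>h^*$.
4. Lower $h$ with $E_L$ until $|h-h^*|<\eta$.
5. Set decisions 3, 4 and 2 so that the state is in $U$.

Thus $K(h^*,\eta)$ is a trap. From now on we may assume that
$$f_j(h,e)\le0\quad\text{for all $j$ and $h$, whenever } e(L,1)\ge e(H,1).\tag{3}$$

*Step 5: Choosing the decision to hide.* In $E_H$, the switching probabilities of each type depend on the state only through $h$. If $f_j(1/2,E_H)=0$ for all $j$, the uniform state is a rest point, contrary to (L). So $f_{j_0}(1/2,E_H)\ne0$ for some type $j_0$. The tree and assumption (3) are symmetric in the two branches of decision 2. We may therefore assume that $j_0$ plans $B$.

Let $s=(L,A,a,a')$ and $s'=(H,A,d,a')$. Let $\mathcal E'$ be the polytope of environments in which decision 4 is closed. It contains $E_H$. Consider those $e\in\mathcal E'$ that have $e(z,y)>0$ for both payoffs and all plays avoiding decision 4, and that satisfy
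$$kr_1<\tfrac12,\qquad 0<e(L,1)-e(H,1)<e(Ad,1)-e(Aa,1).$$
These environments are admissible, and they form a nonempty relatively open subset of $\mathcal E'$. Since $f_{j_0}$ is a polynomial that does not vanish identically on $[0,1]\times\mathcal E'$, this subset contains an $e^*$ for which $f_{j_0}(\cdot,e^*)$ is not the zero polynomial. Let $h_0$ be its largest zero in $[0,1)$.

*Step 6: Lowering $h$ while decision 3 is hidden.* Start from a state whose support consists of all eight strategies that plan $B$, and apply $e^*$ forever. We claim that
$$\limsup_{t\to\infty}h^t\le h_0.\tag{4}$$

Only the plays $\emptyset,H,L,B$ occur, so only plans at decision 1 change. The four types keep their positive weights. Let $y_j$ be the frequency of $H$ within type $j$, so that $h$ is a weighted average of the $y_j$. The distribution of a sample depends only on $h$. Hence the increment, or derivative, of $y_j$ is
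$$(1-y_j)\alpha_j-y_j\beta_j=\kappa_j\,(h-y_j)+f_j,\qquad\kappa_j=\alpha_j+\beta_j,\tag{5}$$
with all functions evaluated at $(h,e^*)$.

Here $f_j\le0$ by (3). A switch requires a sampled play at decision 1, so $\kappa_j\le2kr_1<1$. For $0<h<1$, every observation possible in $E_H$ is also possible here, so $\kappa_j>0$ by Step 2.

By (5), $\max_j y_j$ is nonincreasing. Let $\mu<1$ be its limit, and suppose that $\mu>h_0$. Along the forward orbit of any limit point, $\max_jy_j=\mu$ and $0<h\le\mu$.

In discrete time, $h<\mu$ would put every $y_j$ strictly below $\mu$ in the next round. In continuous time, a maximal $y_j$ has derivative zero at every positive time, and (5) again forces $h=\mu$. So all $y_j$ equal $\mu$ along this orbit. Then (5) gives $f_{j_0}(\mu,e^*)=0$, contrary to the choice of $h_0$. This proves (4).

*Step 7: The trap.* Choose $h^*\in(h_0,1)$ and $\eta$ as in Step 3. Every elementary environment except $E_L$ and $E_a$ is admissible. So is $\frac12E_H+\frac12E_a$, taken with a common $r$, in which $s$ and $s'$ tie. The best strategies in this mixture plan $(H,A,a)$. By (L), it therefore drives the frequency of $d$ to zero, in steps of at most $kr$.

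From a state in $K(h^*,\eta)$, proceed as follows.

1. Reach an interior state using admissible elementary environments.
2. Bring the frequency of $d$ into $(\eta,3\eta)$, raising it with $E_d$ or lowering it with the mixture. Then set the frequency of $d'$ in $(\eta,3\eta)$.
3. Apply $E_B$. The joint distribution of plans at decisions 1, 3 and 4 stays fixed, so the state converges to a state $\bar p$ of the kind considered in Step 6. By (4), some number $N$ of rounds of $e^*$ leads from $\bar p$ to $h<h^*$, leaving the frequencies of $d$ and $d'$ unchanged. Stop $E_B$ close enough to $\bar p$ and apply $N$ rounds of $e^*$. The state is interior. By continuity, $h<h^*$ and the frequencies of $d$ and $d'$ are still in $(\eta,3\eta)$.
4. Raise $h$ with $E_H$ until $|h-h^*|<\eta$, and set the frequency of $B$ in $(\eta,3\eta)$.

The state is now in $U$. Hence $K(h^*,\eta)$ is a trap. ∎

### Proof of Theorem 5

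The idea of making a replicator population approximate a prescribed dynamic appears in Andrade, Frongillo and Piliouras (2021). We give a direct construction. It uses the fact that the Bernstein polynomials of a $C^1$ function on $[0,1]$ converge to it uniformly, together with their first derivatives (Lorentz, 1953).

If (L) fails, let the environment be independent of the opponents' choices. Otherwise take a trap $K$ for $(s,s')$. Let $G=\{e^1,\dots,e^m\}$ be the game constructed after Definition 4, whose words have tolerance $\tau/2$. Choose $C\ge1$ such that
$$|\Phi(p,e)-\Phi(\tilde p,\tilde e)|\le C\,(|p-\tilde p|+|e-\tilde e|).$$
Choose $\xi>0$ with $2C\xi\le\tau/2$ and $2\xi<\min_Kp(s)$.

Let $J=[0.45,0.55]$. Take disjoint closed intervals $I_1,\dots,I_m\subset J$, so short that the increasing affine map of $I_i$ onto $[0.4,0.6]$ has slope at least $3C$. These maps move points by at most $0.15$, while $u(1-u)>0.24$ on $J$. So there is a smooth $g:[0,1]\to[-1,1]$ such that $u+u(1-u)g(u)$ agrees with them. Take also a smooth $E:[0,1]\to\operatorname{conv}G$ that equals $e^i$ on $I_i$.

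If $\ell$ of the $n$ opponents choose 1, let the environment be $E(\ell/n)$. Then $s'$ strictly dominates $s$. If $\ell$ of an opponent's $n-1$ fellows choose 1, let his mean payoff be $\frac12[1+g(\ell/(n-1))]$ from action 1 and $\frac12[1-g(\ell/(n-1))]$ from action 0.

The average environment $E_n(u)$ and the advantage $g_n(u)$ are Bernstein polynomials of $E$ and $g$. Let $T_n$ be the map (2). For large $n$ we have $T_n(I_i)\supset J$ and, on each $I_i$,
$$T_n'\ge2C,\qquad|E_n-e^i|\le\xi,\qquad|E_n'|\le\xi .$$

Fix an interior $p^0\in K$. We construct nested closed intervals $J_t$ of initial values $u^0$ with two properties:

- the map $u^0\mapsto u^t$ is a homeomorphism of $J_t$ onto $J$;
- on $J_t$ we have $p^t=\varphi_t(u^t)$, where $\varphi_t$ has Lipschitz constant at most $\xi$.

Start with $J_0=J$ and $\varphi_0\equiv p^0$. Given $J_t$ and any index $i$, let $J_{t+1}$ consist of the points of $J_t$ with $u^t\in I_i$ and $u^{t+1}\in J$. The first property is preserved, and
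$$\varphi_{t+1}(T_n(u))=\Phi(\varphi_t(u),E_n(u)).$$
So $\varphi_{t+1}$ has Lipschitz constant at most $2C\xi/(2C)=\xi$. Moreover, the states $q^t=\varphi_t(1/2)$ satisfy
$$|q^{t+1}-\Phi(q^t,e^i)|\le2C\xi\le\tau/2 .$$

The state $q^t$ depends only on the indices already chosen. We can therefore choose the indices word by word so that $q^t$ returns to $K$ infinitely often. For $u^0\in\bigcap_tJ_t$ we have $|p^t-q^t|\le\xi$ for all $t$. Hence $p^t(s)>\xi$ infinitely often. ∎
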